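# The Multiband Dynamic Range of the Robust Generalized Chinese Remainder Theorem for Two Integers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two integers can be determined from their unordered remainders modulo $Mm_1,\ldots,Mm_K$, where the $m_k$ are pairwise co-prime. Apart from small cases, the longest interval on which this is possible has length $M\min(P+Q)$, where $PQ$ runs over the splittings of $\Gamma=m_1\cdots m_K$ into two subproducts. Robust reconstruction is known for remainder errors below $M/8$. We ask how much is gained if the range is a union of $n$ intervals, or bands, placed by the designer. We prove that it holds at most $Md_n$ integers, where $d_n=\min(nP+Q)$. Without errors, this bound is attained exactly if the minimizing splitting is isolated and $n^2d_n\le 2^{-K-6}\Gamma$. For fixed $K$ and all large moduli, it is attained asymptotically, with any error bound below $M/4$, when $n\to\infty$ and $nd_n=o(\Gamma)$. The range then saturates at the order $M\min(Q+P\sqrt Q)\ge M\Gamma^{2/3}$. When this last minimum is isolated and one of its two terms dominates, we find the largest range asymptotically. If $Q$ dominates, that range tolerates all errors below $M/4$. If $P\sqrt Q$ dominates, the bound $M/8$ is optimal: smaller errors cost asymptotically nothing, while errors of $M/8$ cost more than a fifth of the range.

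## I. INTRODUCTION

The Chinese remainder theorem (CRT) recovers one integer from its remainders. The generalized CRT recovers several integers from residue sets that do not show which remainder belongs to which integer. This problem arises when several frequencies are estimated from undersampled waveforms [2]. Noise perturbs the remainders, and the usual protection is a common factor $M$ in the moduli. A single integer can then be estimated to within the remainder error bound $\tau$ whenever $\tau<M/4$ [4].

For two integers and pairwise co-prime moduli, Wang, Li, Xia and Wang [3] found the largest dynamic range $d=\min(P+Q)$. Li, Xia, Wang and Wang [1] showed that a common factor turns it into $Md$, and gave a robust reconstruction for $\tau<M/8$. The error bound was extended to $M/(4L)$ for $L$ integers in [5]. In [6], errors below $M/4$ are tolerated on a shorter interval, with a reconstruction error below $3M/4$. An exact tradeoff for one integer is given in [7]. In all these results the range is one interval. Larger integers can be reached if the unknowns are close to each other [8], but they can then no longer vary independently.

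A frequency plan, however, may consist of several bands. If the number of bands is unlimited and there are no errors, the admissible sets are essentially the $\bar2$-separable codes of [9]. For $K$ alphabets of equal size $m$, bounds are given in [10], [11], and the order $m^{\lceil 4K/3\rceil/2}$ follows from the theorem of Frankl and Füredi on union-free families [12]. Thus an exponent near $2/3$ is known for unstructured sets. These results involve neither intervals nor remainder errors.

In this paper, we study how the range grows with the number $n$ of bands. We show that $d_n=\min(nP+Q)$ takes the place of $d$. The value $Md_n$ is always an upper bound. It is exact under explicit size and isolation conditions (Theorem 2). For fixed $K$ and large moduli of arbitrary relative sizes, it is asymptotically exact when $n$ is large and $nd_n/\Gamma$ is small (Theorem 3). We then show that, for one class of moduli, the bound $M/8$ of [1] is the exact threshold for the largest possible range, whatever algorithm is used. For another class it can be doubled at no asymptotic cost (Theorem 4).

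Several tools are borrowed. The four-point obstruction for one interval and the passage to quotients by $M$ come from [1], [3], [4]. Part 2 of Theorem 1 is the Kővári–Sós–Turán count [13], applied to grouped coordinates as in [10]–[12]. Sidon sets are a classical means of avoiding four-cycles, and Babcock [14] used them to space radio channels.

Section II states the problem, and Section III proves the upper bounds. Section IV constructs the bands and gives a reconstruction algorithm. Section V treats the error threshold, and Section VI concludes. The two longest proofs are in the Appendix.

## II. PROBLEM DESCRIPTION

Let $K\ge2$, let $2\le m_1<\cdots<m_K$ be pairwise co-prime, and let $M$ be a positive integer. Put $M_k=Mm_k$ and $\Gamma=m_1\cdots m_K$. We write $\mathbb Z_q=\{0,\ldots,q-1\}$. The remainder of $x$ modulo $q$ is $\langle x\rangle_q$, and the distance from $x$ to the nearest multiple of $q$ is $\|x\|_q$.

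A waveform with two integer frequencies $N_1<N_2$ is sampled at $M_k$ Hz for each $k$. The peaks of the discrete Fourier transforms give the unordered residue sets

$$\tilde R_k=\{\langle N_1+\Delta r_{1,k}\rangle_{M_k},\ \langle N_2+\Delta r_{2,k}\rangle_{M_k}\},\qquad |\Delta r_{l,k}|\le\tau .$$

A single element is counted twice. We call $(\tilde R_1,\ldots,\tilde R_K)$ an *observation* of $\{N_1,N_2\}$. Throughout, the errors and $\tau$ are integers, and

$$0\le\tau<M/4 .$$

**Definition 1.** A set $S\subseteq\mathbb Z_{M\Gamma}$ is *$\tau$-robust* if some rule maps every observation of any $N_1<N_2$ in $S$ to estimates with $|\hat N_l-N_l|\le\tau$, $l=1,2$. The largest size of a $\tau$-robust union of at most $n$ intervals is $D_n(\tau)$. The largest size of any $\tau$-robust set is $D_\infty(\tau)$.

For $I\subseteq\{1,\ldots,K\}$, let $P_I=\prod_{k\in I}m_k$. Let $\mathcal P$ be the set of these products for non-empty proper subsets $I$. For $P\in\mathcal P$ we always write $Q=\Gamma/P$, and likewise $Q^*=\Gamma/P^*$ and $Q_0=\Gamma/P_0$. Define

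$$d_n=\min_{P\in\mathcal P}(nP+Q),\qquad \phi(P)=Q+P\sqrt Q,\qquad \Phi=\min_{P\in\mathcal P}\phi(P).$$

Theorem 1 of [1] says that $D_1(0)=Md_1$ when $m_1\ge3$ and $K>2$. Note that $d_n\ge2\sqrt{n\Gamma}$. Also $\Phi\ge\Gamma^{2/3}$, because $Q\,(P\sqrt Q)^2=\Gamma^2$.

In asymptotic statements $K$ is fixed, and all estimates are uniform in $M$ and $\tau$.

## III. UPPER BOUNDS FOR TWO INTEGERS IN MULTIPLE BANDS

### A. A Criterion for Robustness

**Definition 2.** A *loop* in $S$ consists of $P\in\mathcal P$, elements $a_0,\ldots,a_3\in S$, and integer steps $e_0,\ldots,e_3$ with $|e_j|\le2\tau$, such that

$$\begin{aligned}a_1&\equiv a_0+e_0 \pmod{MP},& a_2&\equiv a_1+e_1\pmod{MQ},\\ a_3&\equiv a_2+e_2\pmod{MP},& a_0&\equiv a_3+e_3\pmod{MQ}.\end{aligned}\tag{1}$$

The loop is *trivial* if both congruences modulo $MP$, or both congruences modulo $MQ$, hold modulo $M\Gamma$.

Adding the congruences modulo $M$ gives $e_0+e_1+e_2+e_3=\sigma M$ with $\sigma\in\{0,\pm1\}$. We call $\sigma$ the *twist*. If $\tau<M/8$, then $\sigma=0$. A trivial loop also has $\sigma=0$, since $\sigma$ is then divisible by $Q$ or by $P$.

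**Lemma 1.** If $S$ is $\tau$-robust, then every loop in $S$ is trivial. The converse holds if $S\subseteq[\tau,M\Gamma-1-\tau]$.

*Proof.* Two pairs have a common observation exactly when, for each $k$, they can be matched so that matched elements are within $2\tau$ modulo $M_k$. Call two pairs *close* if they can be matched within $2\tau$ as integers.

A set is $\tau$-robust if and only if any two of its pairs with a common observation are close. Necessity follows from the triangle inequality. For sufficiency, note that close pairs are also within $2\tau$ when matched in increasing order. Hence the smaller elements of all pairs consistent with an observation lie within $\tau$ of one integer, and so do the larger elements.

Let $S$ be $\tau$-robust, and take a loop. If $a_0=a_2$, then $e_0+e_1$ and $e_2+e_3$ are multiples of $M$, and so they vanish. All four congruences then hold modulo $M\Gamma$. The case $a_1=a_3$ is the same. Otherwise $\{a_0,a_2\}$ and $\{a_1,a_3\}$ are pairs with a common observation, so they are close. An integer of absolute value at most $2\tau$ is determined by its class modulo $M$. Therefore the two congruences in (1) that belong to the close matching are equalities, and the loop is trivial.

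Conversely, suppose that all loops are trivial, and let $\{a_0,a_2\}$ and $\{a_1,a_3\}$ have a common observation. Let $I$ be the set of $k$ for which $a_0$ is matched with $a_1$. The small differences are determined modulo $M$, so they do not depend on $k$ within $I$ or within its complement. If $I$ is non-empty and proper, we obtain a loop with $P=P_I$, which is trivial. Thus, for every $I$, some matching is within $2\tau$ modulo $M\Gamma$. Since $S\subseteq[\tau,M\Gamma-1-\tau]$, the pairs are close. ∎

### B. Three Bounds

**Theorem 1.** For every $P\in\mathcal P$, the following hold.

1. $D_n(\tau)\le M(nP+Q)$.
2. $D_\infty(\tau)\le M(Q+P\sqrt Q)$.
3. If $\tau\ge M/8$, then $D_\infty(\tau)\le M\big(Q+\sqrt{5/8}\,P\sqrt Q\big)$.

*Proof.* Let $S$ be $\tau$-robust.

**Part 1.** If $S$ has at most $n$ bands, then at least $|S|-nMP$ elements $a\in S$ satisfy $a+MP\in S$. If two of them, $a\ne a'$, were congruent modulo $MQ$, then $(a,a+MP,a'+MP,a')$ would be a nontrivial loop with zero steps. Hence $|S|-nMP\le MQ$.

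**Part 2.** For each class $y$ modulo $MQ$, let $c(y)$ be the number of elements of $S$ in it. Fix an integer $h$ with $0\le h\le2\tau$. Let $u(y)\ge v(y)$ be the two numbers $\max\{c(y)-1,0\}$ and $\max\{c(y+h)-1,0\}$, in decreasing order. Then

$$2|S|\le2MQ+\sum_y\big(u(y)+v(y)\big).\tag{2}$$

Let $U=S\cup(S-h)$, taken modulo $M\Gamma$. Consider the ordered pairs of distinct elements of $U$ that are congruent modulo $MQ$. There are at least $\sum_y u(y)^2$ of them. *Label* each pair by its reduction modulo $MP$. The two entries agree modulo $M$, so there are $MP^2$ possible labels.

Suppose that two different pairs $(z_1,z_2)$ and $(z_0,z_3)$ have the same label. Choose $s_j\in\{0,h\}$ with $a_j=\langle z_j+s_j\rangle_{M\Gamma}\in S$. The $a_j$ form a nontrivial loop with steps $s_{j+1}-s_j$, where $s_4=s_0$. This contradicts Lemma 1. Therefore

$$\sum_y u(y)^2\le MP^2.\tag{3}$$

Part 2 follows from (2), (3) and the Cauchy–Schwarz inequality, with $h=0$.

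**Part 3.** Call $(a,a')\in S^2$ an *$h$-link* if $a'\equiv a+h$ holds modulo $MQ$ but not modulo $M\Gamma$. There are at least $\sum_y u(y)v(y)$ such links. Label them by reduction modulo $MP$. The possible labels are the $MP^2$ pairs $(p,p')$ with $p'-p\equiv h\pmod M$. Two different $h$-links with the same label would form a nontrivial loop with steps $0,h,0,-h$. So the labels are distinct.

Since $8\tau\ge M$, we can write $M=h_0+h_1+h_2+h_3$ with integers $0\le h_j\le2\tau$. The map

$$(p,p')\mapsto(p'+h_2,\ p-h_0)$$

is a bijection from the possible labels of $h_1$-links to those of $h_3$-links. Suppose that an $h_1$-link $(a_1,a_2)$ and an $h_3$-link $(a_3,a_0)$ have corresponding labels. Then (1) holds with $e_j=h_j$. This loop has twist 1, so it is nontrivial, which is impossible.

Hence the numbers of $h_1$-links and $h_3$-links add up to at most $MP^2$. For one $h\in\{h_1,h_3\}$ we obtain

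$$\sum_y u(y)v(y)\le\tfrac12MP^2.\tag{4}$$

As $v\le u$, we have $(u+v)^2\le u^2+3uv$. By (3) and (4), $\sum_y(u+v)^2\le\frac52MP^2$. Thus $\sum_y(u+v)\le MP\sqrt{5Q/2}$, and (2) gives Part 3. ∎

## IV. A ROBUST GENERALIZED CRT FOR TWO INTEGERS IN MULTIPLE BANDS

### A. Placement of the Bands

We first reduce the construction to the quotients by $M$.

**Definition 3.** A *cycle* of twist $\sigma\in\{0,\pm1\}$ in $C\subseteq\mathbb Z_\Gamma$ consists of $P\in\mathcal P$ and $x_0,\ldots,x_3\in C$ with

$$x_1\equiv x_0,\ \ x_3\equiv x_2\pmod P,\qquad x_2\equiv x_1,\ \ x_0\equiv x_3+\sigma\pmod Q.$$

It is *twisted* if $\sigma\ne0$. It is a *rectangle* if $\sigma=0$, $x_0\ne x_1$ and $x_0\ne x_3$.

By the CRT, a rectangle has four distinct elements. Any other cycle of twist zero satisfies either $x_0=x_1$ and $x_2=x_3$, or $x_1=x_2$ and $x_3=x_0$.

**Lemma 2.** Let $C\subseteq\mathbb Z_\Gamma$ be a union of $n$ disjoint intervals that contains no rectangle.

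1. If $\tau<M/8$, or if $C$ has no twisted cycle, then $D_n(\tau)\ge M|C|-6n\tau$.
2. In all cases, $D_\infty(\tau)\ge(M-2\tau)|C|$.

*Proof.* For Part 1, replace each interval $[\alpha,\beta]$ of $C$ by $[M\alpha+3\tau,\,M(\beta+1)-1-3\tau]$, and call the union $S$. Take a loop in $S$. Put $s_0=0$ and $s_j=e_0+\cdots+e_{j-1}$ for $j=1,2,3$. These four numbers lie within $3\tau$ of some integer $c$.

The integers $a_j-s_j+c$ are all congruent modulo $M$. Their quotients $x_j=\lfloor(a_j-s_j+c)/M\rfloor$ lie in $C$ and form a cycle with the same twist as the loop. By hypothesis the twist is zero. The cycle is not a rectangle, so the loop is trivial. Lemma 1 now applies.

For Part 2, let $S=\{Mx+\rho:x\in C,\ \tau\le\rho<M-\tau\}$. In a loop with $a_j=Mx_j+\rho_j$, each $\rho_{j+1}-\rho_j-e_j$ is a multiple of $M$ of absolute value less than $M$, where $\rho_4=\rho_0$. So these numbers vanish, and the $x_j$ form a cycle of twist zero. Again the loop is trivial. ∎

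Let $E\subseteq\mathbb Z_\Gamma$ consist of $0$ and all $e$ such that $e\equiv0\pmod P$ and $e\equiv\pm1\pmod Q$ for some $P\in\mathcal P$. This set is closed under negation modulo $\Gamma$, and $|E|<2^{K+1}$.

**Lemma 3.** Let $C$ be the union of $n\ge2$ arcs $t_i+\{0,\ldots,W_i-1\}$ modulo $\Gamma$, where $1\le W_i\le W$. Assume:

- **(A)** $\|t_i+t_j-t_k-t_l-e\|_\Gamma\ge2W$ whenever $e\in E$ and $\{i,j\}\ne\{k,l\}$ as multisets.
- **(B)** For every $P\in\mathcal P$ with $P\le W$, the numbers $t_i+u$ with $0\le u<W_i-P$ are distinct modulo $Q$ for distinct $(i,u)$.

Then the arcs are disjoint and $C$ has no rectangle. Moreover, $C$ has no twisted cycle if, in addition:

- **(C)** $Q>2W+1$ for every $P\in\mathcal P$ with $P\le W$.

*Proof.* Condition (A) gives $\|t_i-t_k\|_\Gamma\ge2W$ for $i\ne k$. Hence the arcs are disjoint and $4W\le\Gamma$.

Take a cycle, and write $x_j\equiv t_{i_j}+u_j\pmod\Gamma$ with $0\le u_j<W_{i_j}$. The residue of $x_0-x_1+x_2-x_3$ lies in $E$, and $|u_0-u_1+u_2-u_3|<2W$. By (A), either $i_0=i_1$ and $i_2=i_3$, or $i_1=i_2$ and $i_3=i_0$.

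**Case 1: the cycle is a rectangle.** After reversing it and exchanging $P$ and $Q$ if necessary, we may assume $i_0=i_1$ and $i_2=i_3$. Then $u_1-u_0$ and $u_2-u_3$ are congruent modulo $\Gamma$, and hence equal. Their common value is a nonzero multiple of $P$, so $P\le W$. If it is positive, then $u_0<W_{i_0}-P$ and $u_3<W_{i_3}-P$, so $x_0$ and $x_3$ violate (B). If it is negative, $x_1$ and $x_2$ violate (B).

**Case 2: the cycle is twisted.** In the first alternative, $u_0-u_1$ and $u_2-u_3$ are multiples of $P$ whose sum is $\sigma$ modulo $Q$. In the second, $u_2-u_1$ and $u_0-u_3-\sigma$ are multiples of $Q$ whose sum is $-\sigma$ modulo $P$. Exchanging $P$ and $Q$ if necessary, we have two multiples of $P$, of absolute value at most $W$, whose sum is $\pm1$ modulo $Q$. They are not both zero, so $P\le W$. By (C), their sum equals $\pm1$. This contradicts $P\ge2$. ∎

Cycles are preserved by translation. We may therefore shift $C$ so that one arc starts at $0$. All arcs then become intervals, and Lemma 2 applies.

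### B. The Largest Range with $n$ Bands

The next theorem extends the formula $D_1(0)=Md_1$. Its second hypothesis says that the minimizing splitting is isolated.

**Theorem 2.** Let $n\ge2$, let $P^*$ attain $d_n$, and put $W=\lceil d_n/n\rceil$ and $\delta=2^{-K-6}$. Assume that

$$n^2d_n\le\delta\Gamma,\qquad\text{and}\qquad Pd_n\le\delta\Gamma\ \text{ for all }P\in\mathcal P\setminus\{P^*\}\text{ with }P\le W.$$

Then

$$D_n(0)=Md_n .$$

Moreover, $Md_n-6n\tau\le D_n(\tau)\le Md_n$ for $\tau<M/8$. If $Q^*>2W+1$, this holds for all $\tau<M/4$.

*Proof.* The upper bounds follow from Theorem 1. For the lower bounds, put $y_i=\lfloor iQ^*/n\rfloor$ and

$$W_i=P^*+y_{i+1}-y_i,\qquad 0\le i<n.$$

Then $W_i\le W$ and $\sum_iW_i=d_n$. We choose $t_0,t_1,\ldots$ in turn, each among the $P^*$ residues modulo $\Gamma$ with $t_i\equiv y_i\pmod{Q^*}$. This guarantees (B) for $P^*$.

We use one counting fact. For any integer $c$, the number of pairs $(k,\xi)$ with $0\le k<n$, $|\xi|<2W$ and $y_k+\xi\equiv c\pmod{Q^*}$ is at most

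$$H=10d_n/Q^*.$$

Indeed, since $y_{k+n}=y_k+Q^*$, these pairs correspond to the integers $k'$ with $|y_{k'}-c|<2W$. There are at most $\lceil4nW/Q^*\rceil$ of them, and $Q^*\le nW\le2d_n$.

Suppose that $t_0,\ldots,t_{i-1}$ have been chosen. A new violation of (A) has one of the forms

$$t_i\equiv t_k+\xi+t_l-t_j+e,\qquad 2t_i\equiv t_k+\xi+t_l+e\pmod\Gamma,$$

with $j,k,l<i$, $e\in E$ and $|\xi|<2W$. Fix all parameters except $(k,\xi)$, and reduce modulo $Q^*$. At most $H$ pairs $(k,\xi)$ are possible. Each excludes at most one candidate in the first form and at most two in the second. In total, (A) excludes at most

$$2^{K+1}(n^2+2n)H\le40\cdot2^K\delta P^*$$

candidates.

Now let $P\ne P^*$ and $P\le W$. Since $Q\ge d_n/\delta>2W+1$, condition (B) for $P$ follows if we avoid $t_i\equiv t_k+\xi\pmod Q$ for all $k<i$ and $|\xi|<W$. Put $G=\gcd(Q,Q^*)$. Such a congruence requires $y_k+\xi\equiv y_i\pmod G$, which holds for at most $HQ^*/G$ pairs. Each pair excludes $P^*G/Q$ candidates. So $P$ excludes at most $10d_nP^*/Q\le10\delta P^*$ candidates.

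Altogether at most $50\cdot2^K\delta P^*<P^*$ candidates are excluded, so $t_i$ can be chosen. Condition (C) holds for $P\ne P^*$ as shown above, and for $P^*$ it is the extra hypothesis. Lemmas 3 and 2 finish the proof. ∎

**Example 1.** Let $(m_1,m_2,m_3)=(3,\ 10^6,\ 2\cdot10^6+3)$. One interval holds $5{,}000{,}003\,M$ integers. For $6\le n\le20$, Theorem 2 applies with $P^*=10^6$, and the only other $P\le W$ is $3$. Thus twenty bands hold exactly $26{,}000{,}009\,M$ integers. Any error bound $\tau<M/4$ costs at most $120\tau$ of them.

When the moduli have similar sizes, many splittings nearly attain $d_n$. Condition (B) then asks for several almost perfect packings at once. These can still be found.

**Theorem 3.** For every $K$ and $\varepsilon>0$ there is $\delta>0$ with the following property. If $m_1\ge1/\delta$, $n\ge1/\delta$ and $nd_n\le\delta\Gamma$, then for every $\tau<M/4$,

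$$(1-\varepsilon)Md_n\le D_n(\tau)\le Md_n .$$

Appendix A contains the proof.

**Example 2.** Let $K=4$, with all $m_k\sim m$ as $m\to\infty$. One interval holds about $2Mm^2$ integers. If $n\to\infty$ and $n=o(m)$, then $D_n(\tau)\sim nMm^2$ for every $\tau<M/4$.

**Corollary 1.** For every $K$ there is $c>0$ such that, if $m_1\ge1/c$, then for all $n\ge1$ and $\tau<M/4$,

$$cM\min\{d_n,\Phi\}\le D_n(\tau)\le M\min\{d_n,\Phi\}.$$

*Proof.* The upper bound is in Theorem 1. Take $\delta$ from Theorem 3 with $\varepsilon=1/2$, and put $n_0=\lceil1/\delta\rceil$. Since $d_n\le(n+1)\Gamma/m_1$, we have $n_0d_{n_0}\le\delta\Gamma$ when $m_1$ is large. Let $n_1\ge n_0$ be the largest integer with $n_1d_{n_1}\le\delta\Gamma$.

Theorem 3 covers $n_0\le n\le n_1$. For $n<n_0$, keep the longest band of an optimal set for $n_0$. It has at least $Md_n/(2n_0)$ elements.

For $n>n_1$, let $P$ attain $d'=d_{n_1+1}$. Then $Q\le d'$ and

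$$P^2Q=P\Gamma<P(n_1+1)d'/\delta\le d'^2/\delta.$$

Hence $\Phi\le(1+\delta^{-1/2})d'$. On the other hand, $D_n(\tau)\ge Md_{n_1}/2\ge Md'/4$. ∎

### C. Reconstruction Algorithm

The proof of Lemma 1 gives the following procedure for any $\tau$-robust set $S$.

**Step 1.** List the at most $2^{K-1}$ ways to split the residue sets into two sequences, each with one remainder per modulus.

**Step 2.** For each sequence, try the $2\tau+1$ values of its first error. Each value fixes the common remainder modulo $M$, and hence the other errors. If all are within $\tau$, apply the traditional CRT, and keep the result if it lies in $S$.

**Step 3.** Form all pairs of distinct integers obtained from the two sequences of one splitting.

**Step 4.** Output the rounded midpoint of the range of the smaller elements, and that of the larger elements.

The procedure applies the traditional CRT at most $2^K(2\tau+1)$ times.

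## V. THE REMAINDER ERROR BOUND FOR THE LARGEST RANGE

We now allow any number of bands and ask how large the errors can be before the range must shrink.

**Theorem 4.** Let $K$ be fixed and $m_1\to\infty$. Let $P_0$ attain $\Phi$, and assume that this minimum is isolated, in the sense that $\min_{P\ne P_0}\phi(P)/\Phi\to\infty$.

1. If $P_0^2/Q_0\to0$, then $D_\infty(\tau)=(1-o(1))M\Phi$ for every $\tau<M/4$.
2. If $P_0^2/Q_0\to\infty$, then $D_\infty(\tau)=(1-o(1))M\Phi$ for every $\tau<M/8$. For $M/8\le\tau<M/4$, however,

$$1-\frac{2\tau}M-o(1)\le\frac{D_\infty(\tau)}{M\Phi}\le\sqrt{\frac58}+o(1).$$

The proof is given in Appendix B. At $\tau=M/8$, the two bounds in Part 2 tend to $0.75$ and $0.790\ldots$.

Suppose that $m_k=x^{w_k+o(1)}$ as $x\to\infty$, with fixed $w_k>0$. Put $w_I=\sum_{k\in I}w_k$ and $w=\sum_kw_k$. Then $\phi(P_I)$ has exponent $\max\{w-w_I,(w+w_I)/2\}$. Hence one of the two parts applies whenever $(w_1,\ldots,w_K)$ lies outside a certain finite union of hyperplanes.

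**Example 3.** Compare $(m_1,m_2,m_3)\sim(x^3,x^4,x^6)$ with $(m_1,m_2,m_3)\sim(x^2,x^5,x^6)$. In both cases one interval holds about $Mx^7$ integers, the largest range holds about $Mx^9$, and $P_0=m_2$. The first choice falls under Part 1 and keeps this range for all $\tau<M/4$. The second falls under Part 2 and loses more than a fifth of it once $\tau$ reaches $M/8$.

**Remark.** In [1], an erroneous remainder is $r_{l,k}+\Delta r_{l,k}$, without reduction modulo $M_k$. Theorems 2–4 also hold in that model. The lower bounds carry over by reducing the observation, and Parts 1 and 2 of Theorem 1 use only error-free observations. For the last bound in Theorem 4, discard every $a\in S$ with $\lfloor a/M\rfloor\equiv0$ or $-1$ modulo some $m_k$. The two models agree on the remaining set. The count in Part 2 of Theorem 1, restricted to one such residue, gives at most $M(Q_0+P_0\sqrt{Q_0/m_k})=o(M\Phi)$ discarded elements.

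## VI. CONCLUSION

We have shown that, under the conditions of Theorems 2 and 3, the range $M\min(P+Q)$ of [1] becomes $M\min(nP+Q)$ when $n$ bands may be placed freely. For fixed $K$ and large moduli, the gain stops at the order $M\Phi$. For the moduli in Part 2 of Theorem 4, $M/8$ is the exact error threshold of this largest range.

Two constants remain undetermined. One is the leading constant of $D_n(\tau)$ for bounded $n\ge2$ when the minimizing splitting is not isolated. The other is the exact fraction of the range that survives errors of $M/8$ or more in Part 2 of Theorem 4. The bands in Theorems 3 and 4 are obtained probabilistically, and explicit placements would be of interest.

## APPENDIX

### A. Proof of Theorem 3

We use the theorem of Pippenger and Spencer [15], in the maximum-degree form that is contained in [16].

**Lemma 4** ([15], [16])**.** Fix $R$ and let $\Delta\to\infty$. Suppose that in an $R$-uniform hypergraph each vertex lies in at most $\Delta$ edges, and any two vertices lie together in $o(\Delta)$ edges. Then the edges can be partitioned into at most $(1+o(1))\Delta$ matchings.

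Repeated edges cause no difficulty, since a private vertex can be added to each edge.

It suffices to prove $D_n(\tau)\ge(1-o(1))Md_n$ along any sequence with $m_1\to\infty$, $n\to\infty$ and $nd_n/\Gamma\to0$. Fix an integer $g>2^K+2$, and put

$$W=\lfloor(1-2/g)d_n/n\rfloor,\qquad b=\lfloor n/g\rfloor,\qquad n'=gb.$$

Since $d_n/n\ge m_1$, we have $W\to\infty$. Every $P\in\mathcal P$ satisfies $W\le(1-2/g)(P+Q/n)$. For $P\le W$, this gives

$$W-P\le(1-2/g)Q/n,\qquad Q/n\ge2W/g.\tag{5}$$

In particular, (C) holds eventually. Let $\mathcal R=\{1\}\cup\{P\in\mathcal P:P\le W\}$ and $R=|\mathcal R|\le2^K$.

**Step 1: candidate positions.** Choose integers $\ell$ with $\ell/n\to\infty$ and $\ell^2W/\Gamma\to0$. This is possible because $n^2W\le nd_n=o(\Gamma)$. By the construction of Erdős and Turán [17], there is a Sidon set $T\subseteq[0,4\ell^2)$ of $\ell$ integers. This means that $s+s'$ determines the multiset $\{s,s'\}$ for $s,s'\in T$.

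Take $\lambda,\mu$ independent and uniform in $[0,1)$. For $s\in T$, let $\theta_s$ be the fractional part of $s\lambda+\mu$, and put $t_s=\lfloor\Gamma\theta_s\rfloor$. The $\theta_s$ are uniform and pairwise independent.

Each combination of the $t_s$ that occurs in (A) is within 2 of $j\lambda\Gamma$ modulo $\Gamma$, for an integer $j$ with $0<|j|<8\ell^2$. By a union bound over $j$ and $e$, condition (A) holds for the whole family $(t_s)_{s\in T}$ with probability $1-O(\ell^2W/\Gamma)=1-o(1)$.

**Step 2: a correlation bound.** Let $P\ne P'$ belong to $\mathcal R$. Let $A,A'$ be arcs of lengths $\alpha,\alpha'$ on the circle $\mathbb R/\mathbb Z$, and let $\theta$ be uniform. Then

$$\Pr[P\theta\in A,\ P'\theta\in A']\le\alpha\alpha'+\max\{\alpha,\alpha'\}/m_1.\tag{6}$$

To see this, assume by symmetry that some $m_k$ divides $P$ and is co-prime to $P'$. Add the multiples of $1/m_k$ to $\theta$. The point $P\theta$ stays fixed, while $P'\theta$ visits $m_k$ equally spaced points. At most $\alpha'm_k+1$ of these lie in $A'$. Averaging gives (6).

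**Step 3: a hypergraph.** Divide the circle into $b$ equal *blocks*, each block into $g$ equal *slots*, and each slot into $g$ equal *cells*. For each $P\in\mathcal R$ and each block, choose a number in $\{1,\ldots,g\}$ uniformly, independently of all other choices. In every slot of that block, the cell with this number is called *$P$-active*.

Select $s\in T$ if $P\theta_s$ lies in a $P$-active cell for every $P\in\mathcal R$. The vertices of the hypergraph are the $Rn'$ pairs $(P,\text{slot})$. Each selected $s$ gives the edge

$$\{(P,\ \text{slot containing }P\theta_s):P\in\mathcal R\}.$$

Given $\theta_s$, the probability that $s$ is selected is $g^{-R}$. So every vertex has expected degree $\Delta=\ell g^{-R}/n'$, which tends to infinity.

Fix a vertex $v=(P,\text{slot})$, and condition on its active cell $A$. For $s\ne s'$, both $P\theta_s$ and $P\theta_{s'}$ lie in $A$ with probability $(gn')^{-2}$. Given this event, (6) shows that $P'\theta_s$ and $P'\theta_{s'}$ share a block for some $P'\ne P$ with probability at most $R(1/b+g^2/m_1)=o(1)$. If they share no block, both $s$ and $s'$ are selected with probability $g^{-2(R-1)}$.

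It follows that $\operatorname{Var}(\deg v)\le\Delta+o(\Delta^2)$. Therefore

$$\mathbb E\sum_v|\deg v-\Delta|=o(n\Delta).\tag{7}$$

By (6) again, the expected number of ordered pairs of distinct edges that share two or more vertices is at most

$$R^2\ell^2\Big(\frac1{n'^2}+\frac1{n'm_1}\Big)=o(n\Delta^2).\tag{8}$$

**Step 4: a matching.** By Markov's inequality, we can fix an outcome in which (A) holds, the sum in (7) is $o(n\Delta)$, and the number of pairs in (8) is at most $\eta^2n\Delta^2$ for some $\eta\to0$. There are then $(1+o(1))n'\Delta$ edges.

Delete each edge that shares two or more vertices with more than $\eta\Delta$ other edges. This removes at most $\eta n\Delta$ edges. Delete $o(n\Delta)$ further edges so that all degrees are at most $\lceil\Delta\rceil$. Any two vertices now lie together in at most $\eta\Delta+1$ edges. Lemma 4 gives a matching with $(1-o(1))n'$ edges.

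Finally, discard the at most $Rb$ edges of the matching that use the last slot of a block. The remaining set $T'\subseteq T$ satisfies

$$(1-R/g-o(1))n\le|T'|\le n.$$

**Step 5: the bands.** Let $s\ne s'$ belong to $T'$, and let $P\in\mathcal R$. If $P\theta_s$ and $P\theta_{s'}$ lie in one block, they occupy equally numbered cells of different slots. If they lie in different blocks, an entire slot separates them in each direction. In both cases their distance on the circle is at least $(1-1/g)/n$. By (5), for $P\in\mathcal P$ with $P\le W$ we eventually have

$$\|t_s-t_{s'}\|_Q\ge(1-1/g)Q/n-1\ge W-P.$$

Thus the arcs of length $W$ starting at $t_s$, $s\in T'$, satisfy (A), (B) and (C). Since $6\tau<2M$, Lemmas 3 and 2 give

$$D_n(\tau)\ge M|T'|(W-2)\ge\Big(1-\frac{2^K+2}{g}-o(1)\Big)Md_n .$$

As $g$ can be arbitrarily large, the theorem follows. ∎

### B. Proof of Theorem 4

All upper bounds follow from Theorem 1. For the lower bounds, we use $\phi(P)=Q+\sqrt{\Gamma P}$.

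**Case 1: $P_0^2/Q_0\to0$.** Here $\Phi\sim Q_0$. For $P>P_0$ we have $Q<Q_0$. Isolation then gives $\sqrt{\Gamma P}/Q_0\to\infty$, that is, $PP_0/Q_0\to\infty$. We can therefore choose $n\to\infty$ with $n=o(P_0)$ and $nP\ge Q_0$ for all $P>P_0$. For $P\le P_0$ we have $Q\ge Q_0$. Hence

$$Q_0\le d_n\le nP_0+Q_0=(1+o(1))Q_0 .$$

In particular $nd_n=o(\Gamma)$, and Theorem 3 gives the result.

**Case 2: $P_0^2/Q_0\to\infty$.** Here $\Phi\sim\Gamma/\sqrt{Q_0}$. If $P<P_0$, isolation gives $Q/\Phi\to\infty$. If $P>P_0$, it gives $P/P_0\to\infty$. Since $\mathcal P$ is closed under $P\mapsto\Gamma/P$, we obtain for $P\in\mathcal P$:

$$P<P_0\ \Rightarrow\ P=o(\sqrt{Q_0}),\qquad\quad P<Q_0\ \Rightarrow\ P=o(Q_0).\tag{9}$$

The first implication also shows that $P_0<Q_0$ eventually.

**Step 1: a random function.** Let $p$ be the least prime with $p\ge\sqrt{Q_0}$, and put $\nu=p^2+p+1$. Then $\nu\ge Q_0$, and $\nu\sim Q_0$ by the prime number theorem. By Singer's theorem [18], there is a set $T$ of $p+1$ residues modulo $\nu$ in which each nonzero residue occurs exactly once as a difference. Put $\beta=(p+1)/\nu$, so that $\beta\Gamma\sim\Phi$.

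Write $P_0=P_{I_0}$ and $Q_0=P_{J_0}$, and let $x^{(k)}=\langle x\rangle_{m_k}$. For $k\in J_0$, let $\gamma_k$ be the product of the $m_j$ with $j\in J_0$ and $j<k$. This is a mixed-radix system, so $\sum_{k\in J_0}\gamma_kx^{(k)}$ modulo $\nu$ determines all $x^{(k)}$ with $k\in J_0$.

Fix $k_0\in I_0$. Choose $\gamma_k$ independently and uniformly modulo $\nu$ for $k\in I_0\setminus\{k_0\}$. Define $\gamma_{k_0}$ by $\sum_{k=1}^K\gamma_k\equiv0\pmod\nu$. Fix a positive integer $B$, and set

$$f(x)=\mu+\sum_{k=1}^K\gamma_kx^{(k)}+\sum_{k\in I_0}F_k\big(\lfloor x^{(k)}/B\rfloor\big)\pmod\nu,$$

where $\mu$ and all values of the $F_k$ are further independent uniform residues. For every $x$ we have $\Pr[f(x)\in T]=\beta$.

**Step 2: a set without rectangles.** For $x'\ne x$, let $J=J(x,x')$ be the set of $k$ with $x'^{(k)}\ne x^{(k)}$. Let $C$ consist of those $x\in\mathbb Z_\Gamma$ with $f(x)\in T$ for which no $x'\ne x$ satisfies either of the following:

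- (i) $P_J\le Q_0$ and $f(x')=f(x)$;
- (ii) $P_J<P_0$ and $f(x')\in T$.

Suppose that $C$ contains a rectangle for some $P$. By (ii), both $P$ and $Q$ are at least $P_0$. So both are at most $Q_0$. Since $f$ is a sum of functions of single remainders,

$$f(x_0)-f(x_1)\equiv f(x_3)-f(x_2)\pmod\nu.$$

The difference property of $T$ gives $f(x_0)=f(x_1)$ or $f(x_0)=f(x_3)$. Both are excluded by (i). Thus $C$ has no rectangle.

**Step 3: few elements are lost.** Call $x$ *interior* if $B\le x^{(k)}<m_k-B$ for all $k$. All but $o(\Gamma)$ elements are interior. We claim that, uniformly for interior $x$,

$$\Pr[f(x)\in T,\ x\notin C]=o(\beta).\tag{10}$$

First consider (i). If $P_J=Q_0$, then $J=J_0$, and $f(x')\ne f(x)$ by the mixed-radix property. By (9), there are only $o(Q_0)$ elements $x'$ with $P_J<Q_0$. For each of them, $\Pr[f(x')=f(x)]\le2B/\nu$, as the following three subcases show.

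- If $\lfloor x'^{(k)}/B\rfloor\ne\lfloor x^{(k)}/B\rfloor$ for some $k\in I_0$, the probability is $1/\nu$.
- Otherwise the differences $h_k=x'^{(k)}-x^{(k)}$, $k\in I_0$, satisfy $|h_k|<B$. If some $h_k\ne h_{k_0}$, then the free variable $\gamma_k$ occurs in $f(x')-f(x)$ with a nonzero coefficient of absolute value less than $2B$. The probability is then at most $2B/\nu$.
- If all these $h_k$ equal one value $h$, then
$$f(x')-f(x)\equiv\sum_{k\in J_0}\gamma_k\big(x'^{(k)}-x^{(k)}-h\big)\pmod\nu.$$
Since $x$ is interior, this vanishes only if $x'^{(k)}=x^{(k)}+h$ for all $k\in J_0$. But $J_0\not\subseteq J$, so this would force $h=0$ and $x'=x$.

Hence (i) occurs with probability $o(1)$. This event does not involve $\mu$, so it is independent of the event $f(x)\in T$.

Next consider (ii) when (i) does not occur. By (9), there are $o(\sqrt{Q_0})$ elements $x'$ to consider, and each has $f(x')\ne f(x)$. Given all other choices, only one value of $\mu$ puts both $f(x)$ and $f(x')$ in $T$. The total probability is $o(\sqrt{Q_0})/\nu=o(\beta)$. This proves (10), and so $\mathbb E|C|\ge(1-o(1))\beta\Gamma$.

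**Step 4: the set consists of long intervals.** Let $n(C)$ be the number of maximal intervals of $C$. It equals the number of $x\in C$ with $x+1\notin C$.

For all but a fraction $K/B+o(1)$ of the $x$, both $x$ and $x+1$ are interior and $\lfloor x^{(k)}/B\rfloor$ is unchanged for every $k$. For these $x$ we have $f(x+1)=f(x)$, because $\sum_k\gamma_k\equiv0$. Then (10), applied to $x+1$, gives $\Pr[x\in C,\ x+1\notin C]=o(\beta)$. For the other $x$, this probability is at most $\beta$. Therefore some outcome satisfies

$$|C|-2n(C)\ge(1-2K/B-o(1))\Phi .$$

For $\tau<M/8$, Part 1 of Lemma 2 gives $D_\infty(\tau)\ge M(|C|-2n(C))$. For $M/8\le\tau<M/4$, Part 2 gives $D_\infty(\tau)\ge(M-2\tau)|C|$. Since $B$ can be arbitrarily large, both lower bounds follow. ∎
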